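# Multi-agent Optimistic Soft Q-Learning: A Tight Square-Root-of-Horizon Threshold for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic local value functions are a common remedy for relative overgeneralization in cooperative multi-agent reinforcement learning, but little is known about when they converge. Multi-agent optimistic soft Q-learning (MAOSQL) is known to converge globally if the ratio $\beta/\alpha$ of its two inverse temperatures exceeds $2(N-1)H$, where $N$ is the number of agents and $H=1/(1-\gamma)$ is the effective horizon. This paper determines the correct order of the threshold. With at most $m$ actions per agent and a fixed exploration rate, we prove that the unmodified algorithm converges geometrically from every initialization once $\beta/\alpha$ exceeds a constant times $N\min\{H,m\sqrt H\}$. We show that this order is tight for all $N\ge3$, $m\ge2$ and $\gamma$. For long horizons, the matching examples are games in which the policies cycle with period three. Further, we show that the fixed point is unique under the horizon-free condition $\beta/\alpha>N-1$, and that logarithmically many local updates per Bellman backup give convergence throughout this range.

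## 1 Introduction

In cooperative multi-agent reinforcement learning (co-MARL), several agents share a reward and must learn policies that they can execute separately. An agent that averages over its teammates' behavior may discard an action that is valuable only when they cooperate. This failure is called relative overgeneralization (Wei & Luke (2016)), and optimism about teammates is a long-standing response to it (Lauer & Riedmiller (2000)).

The paper *Multi-agent Optimistic Soft Q-Learning: A co-MARL Algorithm with a Global Convergence Guarantee*, cited below as [MAOSQL], gives a smooth form of this idea. A parameter $\beta$ controls optimism, and a parameter $\alpha$ controls how greedy the local policies are. Its main result, Theorem 3, proves global convergence when
$$\beta>\frac{2(N-1)\alpha}{1-\gamma}.$$
To our knowledge, this is the best available guarantee for the algorithm. It is restrictive for long horizons, because a small $\alpha$ causes a large entropy bias.

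In this paper, we show that for fixed action sets the required ratio grows only as the square root of the horizon. We also find its worst-case dependence on the numbers of agents and actions. The proof replaces one-step contraction with a convex function of a window of past and future values. In this function, the first-order effect of the policy feedback cancels, and the discount only has to absorb a second-order term.

Further, we identify the reason for the remaining dependence on the horizon. The fixed point is already unique when $\beta>(N-1)\alpha$, but each agent reacts to its teammates' *previous* policies, and this delay can sustain a cycle. Repeating the local update a logarithmic number of times restores convergence.

## 2 Preliminaries

### 2.1 The Cooperative Problem

There are $N\ge2$ agents and a finite state space $\mathcal S$. The joint action space is $\mathcal A=\prod_n\mathcal A^n$, where $|\mathcal A^n|\le m$ and $m\ge2$. The transition kernel is $P$, the common reward is $r:\mathcal S\times\mathcal A\to[0,1]$, and the discount is $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$. A superscript $-n$ refers to all agents except $n$. Unmarked norms are sup norms.

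### 2.2 Optimistic Local Value Functions

Fix $\alpha,\beta>0$ and an exploration rate $\epsilon\in(0,1]$. We study Algorithm 2 of [MAOSQL] without any change.

---

**Algorithm 1** MAOSQL

Start from any local tables $\hat Q_0^{1:N}$. For $t=0,1,\dots$:

1. $\hat V_t^n(s)=\frac1\alpha\log\sum_b e^{\alpha\hat Q^n_t(s,b)}$ and $\hat\pi^n_t(b|s)=e^{\alpha(\hat Q^n_t(s,b)-\hat V^n_t(s))}$.
2. $\hat\zeta_t(a|s)=\epsilon/|\mathcal A|+(1-\epsilon)\prod_n\hat\pi^n_t(a^n|s)$.
3. $\tilde Q_{t+1}(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\big[\frac1N\sum_n\hat V^n_t(s')\big]$.
4. $\hat Q^n_{t+1}(s,a^n)=\frac1\beta\log\mathbb E_{a^{-n}\sim\hat\zeta_t^{-n}}\big[e^{\beta\tilde Q_{t+1}(s,a)}\big]$.

---

We also recall the objective of [MAOSQL]. Given $\tilde Q$ and a reference policy $\zeta$, form $\hat Q^n_\zeta$ as in step 4. For a product policy $\pi$, let
$$\mathcal T_{\pi,\zeta}\tilde Q(s,a)=r(s,a)+\frac\gamma N\sum_n\mathbb E_{s'}\,\mathbb E_{b\sim\pi^n(\cdot|s')}\Big[\hat Q^n_\zeta(s',b)-\tfrac1\alpha\log\pi^n(b|s')\Big].$$
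This operator is monotone and turns a constant shift $c$ into a shift $\gamma c$, so it is a $\gamma$-contraction. Its fixed point $\tilde Q^\pi_\zeta$ is the *optimistic soft value* of $\pi$.

| Result | Conclusion | Condition on $\beta/\alpha$ |
|---|---|---|
| [MAOSQL], Theorem 3 | Algorithm 1 converges | $>2(N-1)H$ |
| Theorem 1 | The fixed point is unique | $>N-1$ |
| **Theorem 2** | **Algorithm 1 converges** | $>(N-1)\min\{(1+\gamma)H,\ 20m\sqrt H\}$ |
| Theorem 3 | Repeated local updates converge | $>N-1$ |
| Theorem 4 | Algorithm 1 can fail ($N\ge3$) | some ratio of order $N\min\{H,m\sqrt H\}$ |

Table 1: Summary of guarantees. The row for Theorem 2 is its form for $\epsilon\ge e^{-40}$. The last row fixes $\epsilon\in(0,1)$.

### 2.3 A Normalized Form of the Iteration

Define
$$\theta=\alpha/\beta,\qquad \kappa=(N-1)\theta,\qquad \Delta=\theta\log(|\mathcal A|/\epsilon),$$
and let $I=\{(n,b):b\in\mathcal A^n\}$. For $q\in\mathbb R^I$, put
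$$\operatorname{val}^n(q)=\log\sum_be^{q(n,b)},\qquad \operatorname{val}(q)=\frac1N\sum_n\operatorname{val}^n(q),\qquad \operatorname{pol}(q)(n,b)=q(n,b)-\operatorname{val}^n(q).$$
The function $\operatorname{val}$ is 1-Lipschitz. We call vectors of the form $\operatorname{pol}(q)$ *log-policies*.

For $x\in\mathbb R^{\mathcal A}$ and $y\in\mathbb R^I$, define
$$\zeta_y^{-n}(a)=\frac{\epsilon}{|\mathcal A^{-n}|}+(1-\epsilon)e^{\sum_{l\ne n}y(l,a^l)},\qquad F(x,y)(n,b)=\theta\log\sum_{a:\,a^n=b}\zeta_y^{-n}(a)\,e^{x(a)/\theta}.$$
Set $q_t=\alpha\hat Q_t$ and $x_t=\alpha\tilde Q_t$. At each state, set $v_t=\operatorname{val}(q_t)$ and $y_t=\operatorname{pol}(q_t)$. Algorithm 1 becomes
$$x_{t+1}=\alpha r+\gamma Pv_t,\qquad q_{t+1}(s)=F\big(x_{t+1}(s),y_t(s)\big).\tag{1}$$

Two features distinguish (1) from value iteration. It is not monotone, since raising one local value lowers the probabilities of the other actions. It also contains a delay, since the new table $x_{t+1}$ is combined with the old policy $y_t$. We treat these in turn.

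## 3 Convergence Analysis

The proofs for this section are in Appendix B.

### 3.1 Self-Consistent Local Value Functions

Write $\operatorname{osc}f=\max f-\min f$. Log-policies form a complete metric space under
$$d(y,y')=\max_n\operatorname{osc}\big(y(n,\cdot)-y'(n,\cdot)\big).$$

**Lemma 1.** *Let $y,y'$ be log-policies, $q=F(x,y)$ and $q'=F(x',y')$. Then*
$$\|q-q'\|\le\|x-x'\|+\kappa\, d(y,y'),\qquad d(\operatorname{pol}q,\operatorname{pol}q')\le2\|x-x'\|+\kappa\, d(y,y').$$

Hence, if $\kappa<1$, each $x$ has a unique log-policy $Y(x)$ satisfying $Y(x)=\operatorname{pol}F(x,Y(x))$. Let $U(x)=\operatorname{val}F(x,Y(x))$. Although a single update is not monotone, this self-consistent value is.

**Lemma 2.** *If $\kappa<1$, then $U(x)-U(x')\le\max_a\big(x(a)-x'(a)\big)$.*

**Theorem 1.** *(Horizon-Free Uniqueness) If $\beta>(N-1)\alpha$, then Algorithm 1 has exactly one fixed point $\hat Q_*$. Let $\pi_*$ and $\zeta_*$ be its policy and reference policy. Then $\pi_*$ maximizes every entry of $\tilde Q^\pi_{\zeta_*}$ over product policies $\pi$.*

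### 3.2 Controlling the Delay

Fix an integer $K\ge2$ and a scale $\delta>0$. On the set of time offsets $W=\{1\}\cup\{-1,\dots,-K\}$, define a probability vector $\omega$ by
$$\omega_1=1/\Omega,\qquad \omega_{-k}=e^{-2(k-1)}/\Omega .$$
The normalizer satisfies $2\le\Omega\le1+(1-e^{-2})^{-1}<e^{0.77}$. For a real sequence $f$, let
$$G_t(f)=\log\sum_{j\in W}\omega_j\exp\Big(\frac{f_t-f_{t+j}}{\delta}\Big).$$
This measures how far $f_t$ rises above its neighbors in time. The next lemma says that a local update increases it by only $O(\kappa^2)$, apart from a truncation term.

**Lemma 3.** *Let $D=m^2e^{2\Delta}$ and assume $\kappa D\le1/180$. Suppose that $t\ge K+1$ and $\|q_{\tau+1}-q_\tau\|\le\delta$ for $t-K-1\le\tau\le t$. Then, at every state $s$,*
$$G_t(v(s))\le\max_aG_t(x(s,a))+35\kappa^2D+2\kappa(K+1)e^{1-K}.$$

The Bellman backup multiplies the bound on $G_t$ by $\gamma$. It can therefore absorb an error $\kappa^2D$ of order $1/H$, which gives our main result.

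**Theorem 2.** *(Convergence of MAOSQL) Suppose that at least one of the following holds:*

1. $\displaystyle \frac\beta\alpha>\frac{(N-1)(1+\gamma)}{1-\gamma}$;
2. $\displaystyle \frac\beta\alpha\ge20\max\Big\{\frac{(N-1)m}{\sqrt{1-\gamma}},\ \log\frac1\epsilon\Big\}$.

*Then, from every initialization, $\hat Q_t\to\hat Q_*$ and $\hat\pi_t\to\pi_*$ geometrically, where the limits are those of Theorem 1. When condition 2 holds and condition 1 does not,*
$$\|\hat Q_t-\hat Q_*\|\le140\lceil H\rceil R_0\cdot0.9^{\lfloor t/(7\lceil H\rceil)\rfloor},$$
*where $R_0=\max\big\{\|\hat Q_0\|,\ H\big(1+\frac{\log m}\alpha+\frac{\log(|\mathcal A|/\epsilon)}\beta\big)\big\}$.*

Condition 1 is strictly weaker than the condition of [MAOSQL] for every $\gamma$. Condition 2 takes over at about $H=100m^2$. We have not optimized the constant 20.

### 3.3 Removing the Horizon

The delay can also be reduced directly.

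---

**Algorithm 2** MAOSQL with $J$ local updates

In round $t$, compute $\tilde Q_{t+1}$ once from $\hat Q_t$. Keeping it fixed, apply step 4 of Algorithm 1 a total of $J$ times, each time forming $\hat\zeta$ from the latest local tables. Call the result $\hat Q_{t+1}$.

---

**Theorem 3.** *(Convergence with Repeated Local Updates) If $\beta>(N-1)\alpha$ and $\kappa^J\le(1-\gamma)(1-\kappa)/8$, then from every initialization Algorithm 2 satisfies $\|\hat Q_t-\hat Q_*\|=O\big((\frac{1+\gamma}2)^t\big)$.*

For example, $\beta=2(N-1)\alpha$ and $J=\lceil\log_2(16H)\rceil$ suffice.

A larger admissible $\alpha$ improves the bound on the bias. Let $Q^*$ be the optimal Q-function of the unregularized problem. By (3) below, $v_*(s)-\max_ax_*(s,a)\in[-\Delta,\log m]$. The contraction property of the ordinary Bellman operator then gives, much as in Theorem 2 of [MAOSQL],
$$\|\tilde Q_*-Q^*\|\le\gamma H\max\Big\{\frac{\log m}{\alpha},\frac{\log(|\mathcal A|/\epsilon)}{\beta}\Big\}.$$
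Fix $N,m,\epsilon$ and take $\alpha$ of the largest permitted order. This bound is $O(H^2/\beta)$ under the earlier condition, $O(H^{3/2}/\beta)$ under Theorem 2, and $O(H/\beta)$ under Theorem 3.

## 4 Didactic Games

In this section, we use three families of games to show that the conditions above have the right order. The evidence is analytic, and the proofs are in Appendix C.

Define the *critical ratio* $R^*(N,m,\gamma,\epsilon)$ as the infimum of all $R$ with the following property. Whenever $\beta/\alpha>R$, in every game with these parameters, all runs of Algorithm 1 with initial entries in $[0,H]$ converge to a common limit.

**Theorem 4.** *(Tightness) Fix $\epsilon\in(0,1)$. With constants depending only on $\epsilon$,*
$$R^*=\Theta\Big(N\min\Big\{\frac1{1-\gamma},\frac m{\sqrt{1-\gamma}}\Big\}\Big)\qquad\text{for all }N\ge3,\ m\ge2,\ \gamma\in(0,1).$$
*For $N=2$, the same upper bound holds and $R^*=\Omega(\sqrt H)$. Once $H$ exceeds a constant depending on $\epsilon$, these lower bounds are witnessed by games that have a unique fixed point and a run whose policies have period three.*

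### 4.1 Agreement Game

There is one state, and each agent has two actions. The reward is 1 if all agents agree and 0 otherwise. For any fixed ratio $\beta/\alpha<(N-1)(1-\epsilon)$ and all large $\beta$, Algorithm 1 has at least three fixed points. Thus $N-1$ is the smallest constant for which Theorems 1 and 3 can hold for all $\epsilon$.

### 4.2 Additive Game

Each agent has actions $\{0,1\}$, and the base table is $x^0(a)=-\sum_na^n$. Appendix C joins copies of this table into a Markov game. The delay amplifies a suitable oscillation by a factor $1+\Omega(\kappa^2)$, which overcomes the discount when $\kappa$ is a large multiple of $H^{-1/2}$.

### 4.3 Two-Group Matrix Game

This game supplies the dependence on $m$. Let $N\ge3$ and $k=\lfloor(N+1)/4\rfloor$, and give every agent the actions $\{0,\dots,m-1\}$. Choose two disjoint groups of $k$ agents. Write $[i,j]$ for the joint action in which the first group plays $i$, the second plays $j$, and all other agents play 0.

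| | $j=0$ | $j\ge1$ |
|---|---|---|
| $i=0$ | $-\log m$ | $0$ |
| $i\ge1$ | $-1-\log m$ | $-2-\log(2Nm)$ |

Table 2: The base table $x^0[i,j]$. Every other joint action has value $-2-\log(2Nm)$.

An agent in the second group plays 0 with probability of order $m^{-2}$. Yet a constant fraction of the first group's probability lies on actions whose optimistic values rely on that choice.

## 5 Related Work

The closest work is [MAOSQL], from which we take the algorithm and the objective. Its proof bounds the one-step Lipschitz constant by $\gamma+2\kappa$. Our condition 1 refines that calculation, while condition 2 needs a different argument. Exponential optimism is also studied by Zhang et al. (2025), who derive policy gradients for risk-seeking values, and by Li (2026), who places it in a general projection framework. Other procedures reach team-optimal policies (Wang & Sandholm (2002); Yongacoglu et al. (2021)) or quantal response equilibria (Liu et al. (2024)). These results do not address the stability of (1).

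In single-agent learning, Asadi & Littman (2017) show that Boltzmann backups can have several fixed points. Gan et al. (2021) study a log-sum-exp backup weighted by a softmax policy. For $\alpha\ge0$, their contraction condition in our notation is $\alpha\le\beta/(e^{2\beta H}-1)$.

Several ingredients of our proofs have precedents. With one state and $\epsilon=0$, the policy update is the power method for $\ell^p$ singular vectors of the positive tensor $e^{\beta r}$, where $p=1+\beta/\alpha$. In that case, the contraction in Lemma 1 and the condition $p>N$ belong to nonlinear Perron–Frobenius theory (Friedland et al. (2013); Gautier et al. (2019)). Lemma 2 carries uniqueness through the Bellman equation without a horizon factor. The use of convexity to restrict oscillations is inspired by Akian & Gaubert (2003) and Akian et al. (2011), whose theory concerns monotone maps. Our entropy calculation uses the classical Gibbs variational principle. Dagan et al. (2026) also construct exact learning cycles with the implicit function theorem, for Optimistic Hedge.

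## 6 Conclusions and Future Work

For a fixed exploration rate and at least three agents, the convergence threshold of MAOSQL has order $N\min\{H,m\sqrt H\}$. Uniqueness of the fixed point needs only $\beta/\alpha>N-1$, and repeated local updates converge under that condition.

Our results concern exact tabular updates. As in the theorem we improve, optimality of the limit refers to the optimistic soft objective. A unique fixed point inherits the symmetries of the game, so it need not coordinate among tied joint actions. The dependence on $m$ for two agents, the best constants, and sampled updates remain open.

## A Derivatives of the Local Update

Each coordinate of $F$ is a positive multiple of a log-sum-exp of affine functions of $(x,y)$. It is therefore smooth and jointly convex. Also, $F(x+c,y)=F(x,y)+c$ for constants $c$.

Let $q=F(x,y)$. The derivatives $M=\partial_xF$ and $B=\partial_yF$ are
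$$\begin{aligned}M((n,b),a)&=\mathbf 1\{a^n=b\}\,\zeta_y^{-n}(a)\,e^{(x(a)-q(n,b))/\theta},\\ B((n,b),(l,c))&=\theta\,\mathbf 1\{l\ne n\}\sum_{a:\,a^l=c}M((n,b),a)\,w_n(a),\end{aligned}\tag{2}$$
where
$$w_n(a)=(1-\epsilon)e^{\sum_{l\ne n}y(l,a^l)}/\zeta_y^{-n}(a)\in[0,1].$$
Thus $M$ is stochastic. Row $(n,b)$ of $B$ is nonnegative, vanishes on block $n$, and has mass at most $\theta$ on each other block.

Now suppose that $y$ is a log-policy, and put $X(n,b)=\max_{a:a^n=b}x(a)$. Then $\zeta_y^{-n}$ is a distribution on $\mathcal A^{-n}$ with entries at least $\epsilon/|\mathcal A|$, so
$$X-\Delta\le q\le X.\tag{3}$$

Let $\pi=e^{\operatorname{pol}q}$ be the *output* policy. We regard $\pi^n$ as a row vector on $I$ supported on block $n$. For a row vector $\sigma$, define
$$\sigma[n]=\sum_b\sigma(n,b),\qquad\sigma^\circ=\sigma-\sum_n\sigma[n]\pi^n,\qquad\text{and put}\quad\nu=\frac1N\sum_n\pi^n.$$
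Call $\rho\ge0$ *balanced* if $\rho[n]=1/N$ for all $n$. For balanced $\rho$ and any $q'\in\mathbb R^I$,
$$(\rho B)[n]\le\kappa/N,\qquad \rho q'=\operatorname{val}q'+\rho\operatorname{pol}q'.\tag{4}$$
Nonnegativity of relative entropy gives, for every log-policy $y'$,
$$\pi^n(\operatorname{pol}q-y')\ge0.\tag{5}$$

**Lemma 4.** *If $\theta\le1$ and $y$ is a log-policy, then $\nu B\le\kappa D\nu$ entrywise, where $D=m^2e^{2\Delta}$.*

*Proof.* Fix $l\ne n$, and let $\mu$ be the mass that row $(n,b)$ of $M$ puts on $\{a^l=c\}$. By (2), $\mu\le e^{(X(l,c)-q(n,b))/\theta}$. Since $\mu\le1$ and $\theta\le1$, (3) gives
$$\mu\le\mu^\theta\le e^{\Delta+q(l,c)-q(n,b)}.$$
Again by (3), $\operatorname{val}^lq\le\max x+\log m$ and $\operatorname{val}^nq\ge\max x-\Delta$. Hence
$$\pi^n(b)\,\mu\le e^{\Delta+\operatorname{val}^lq-\operatorname{val}^nq}\,\pi^l(c)\le me^{2\Delta}\pi^l(c).$$
Multiply by $\theta/N$ and sum over the at most $(N-1)m$ pairs $(n,b)$ with $n\ne l$. ∎

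## B Omitted Proofs in Section 3

**Proof of Lemma 1.** Integrating the derivative along a segment gives
$$q-q'=\bar M(x-x')+\bar B(y-y'),$$
where $\bar M,\bar B$ have the positivity and row-sum properties listed after (2). Put $z=y-y'$. Since both policies are normalized, $\min z(l,\cdot)\le0\le\max z(l,\cdot)$ for every $l$. Each entry in block $n$ of $\bar Bz$ therefore lies in
$$\Big[\theta\sum_{l\ne n}\min z(l,\cdot),\ \theta\sum_{l\ne n}\max z(l,\cdot)\Big].$$
This interval contains 0 and has length at most $\kappa\,d(y,y')$. Both claims follow, because $\operatorname{pol}$ only subtracts a constant from each block. ∎

**Proof of Lemma 2.** Put $y=Y(x)$ and $y'=Y(x')$, and use the notation of Appendix A at $(x,y)$. Here $\pi=e^y$. By (4), the map $\rho\mapsto\nu+(\rho B)^\circ$ preserves the compact convex set of balanced vectors. Brouwer's theorem gives a fixed point $\rho$, and
$$\rho-\rho B=\sum_n\big(1/N-(\rho B)[n]\big)\pi^n$$
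has nonnegative coefficients.

Convexity gives $F(x,y)-F(x',y')\le M(x-x')+B(y-y')$. Multiplying by $\rho$ and using (4) and (5),
$$U(x)-U(x')\le\rho M(x-x')-(\rho-\rho B)(y-y')\le\rho M(x-x').$$
The claim follows because $\rho M$ is a probability vector. ∎

**Proof of Theorem 1.** Fixed points of (1) correspond bijectively to solutions of
$$v(s)=U\big((\alpha r+\gamma Pv)(s,\cdot)\big),\qquad s\in\mathcal S.$$
By Lemma 2, the right side is a $\gamma$-contraction in $v$. So there is exactly one fixed point.

We will use the Gibbs variational principle: for positive weights $\omega_j$,
$$\log\sum_j\omega_je^{u_j}=\max_{p}\Big\{\sum_jp_ju_j-\sum_jp_j\log\frac{p_j}{\omega_j}\Big\},\tag{6}$$
where $p$ ranges over probability vectors and the maximizer is $p_j\propto\omega_je^{u_j}$.

With unit weights, (6) gives $\mathcal T_{\pi,\zeta_*}\tilde Q_*\le\tilde Q_*$, with equality for $\pi=\pi_*$. Iterating this monotone contraction yields $\tilde Q^\pi_{\zeta_*}\le\tilde Q_*=\tilde Q^{\pi_*}_{\zeta_*}$. ∎

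**Proof of Lemma 3.** Fix the state and omit it from the notation. Take $M,B,\pi,\nu$ at $(x_t,y_{t-1})$, so that $\pi=e^{y_t}$. Put
$$u_j=\frac{v_t-v_{t+j}}\delta,\qquad\xi_j=\frac{x_t-x_{t+j}}\delta,\qquad z_j=\frac{y_t-y_{t+j}}\delta .$$

*Step 1: weights on time.* Let $p$ be the probability vector on $W$ with $p_j\propto\omega_je^{u_j}$. By (6),
$$G_t(v)=\sum_jp_ju_j-\mathrm{KL}(p\|\omega).\tag{7}$$
Consecutive values of $v$ differ by at most $\delta$. Hence $p_1/p_{-1}\le e^2$, and
$$e\le p_{j+1}/p_j\le e^3<21\qquad(-K\le j\le-2).$$
It follows that
$$1/p_{-1}\le e^2+(1-e^{-1})^{-1}<9,\qquad p_{-K}\le e^{1-K}.$$

*Step 2: weights on local actions.* We find balanced vectors $(\rho_j)_{j\in W}$ such that, with $\bar\rho=\sum_jp_j\rho_j$,
$$\rho_1=\nu,\qquad\rho_{-1}=\nu-\frac{(\bar\rho B)^\circ}{p_{-1}},\qquad\rho_j=\nu+\frac{p_{j+1}}{p_j}(\rho_{j+1}B)^\circ\quad(j\le-2).\tag{8}$$
Let $\mathcal K$ be the set of balanced $\rho$ with $\rho\le\frac87\nu$. For $\rho\in\mathcal K$, Lemma 4 and (4) give
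$$0\le\rho B\le\tfrac87\kappa D\nu\le\nu/150,\qquad0\le\sum_n(\rho B)[n]\pi^n\le\kappa\nu\le\nu/150.$$
Thus $|(\rho B)^\circ|\le\nu/150$. Since $21/150<1/7$, the right sides of (8) define a continuous self-map of $\mathcal K^W$. Brouwer's theorem gives a solution.

For $\sigma=\rho B$ with $\rho\in\mathcal K$, the total mass of $\sigma$ is at most $\kappa$, so
$$\sum_{i\in I}\frac{\sigma^\circ(i)^2}{\nu(i)}=\sum_i\frac{\sigma(i)^2}{\nu(i)}-N\sum_n\sigma[n]^2\le\tfrac87\kappa^2D.$$
Relative entropy is at most the $\chi^2$ divergence. Therefore
$$\sum_jp_j\mathrm{KL}(\rho_j\|\nu)\le\Big(\frac1{p_{-1}}+\sum_{j\le-2}\frac{p_{j+1}^2}{p_j}\Big)\tfrac87\kappa^2D\le(9+21)\tfrac87\kappa^2D\le35\kappa^2D.\tag{9}$$

*Step 3: cancellation.* Convexity of $F$ at $(x_t,y_{t-1})$ gives, for $j\in W$,
$$(q_t-q_{t+j})/\delta\le M\xi_j+B(z_{j-1}-z_{-1}).$$
By (4), multiplying the left side by $\rho_j$ gives $u_j+\rho_jz_j$. Sum with weights $p_j$ and use $z_0=0$:
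$$\begin{aligned}\sum_jp_ju_j\le{}&\sum_jp_j\rho_jM\xi_j+p_{-K}\rho_{-K}Bz_{-K-1}\\&-p_1\rho_1z_1-(p_{-1}\rho_{-1}+\bar\rho B)z_{-1}-\sum_{j=-K}^{-2}(p_j\rho_j-p_{j+1}\rho_{j+1}B)z_j.\end{aligned}$$
By (8), the row vectors in the second line are, respectively,
$$p_1\nu,\qquad p_{-1}\nu+\sum_n(\bar\rho B)[n]\pi^n,\qquad\sum_n\Big(\frac{p_j}N-p_{j+1}(\rho_{j+1}B)[n]\Big)\pi^n.$$
Each is a nonnegative combination of the $\pi^n$, by (4) and $21\kappa\le1$. By (5), $\pi^nz_j\ge0$, so the second line is nonpositive. Since $\|z_{-K-1}\|\le2(K+1)$, we obtain
$$\sum_jp_ju_j\le\sum_jp_j\rho_jM\xi_j+2\kappa(K+1)e^{1-K}.\tag{10}$$

*Step 4: return to the window function.* For $i\in I$, define a probability vector on $W$ by $p^i_j=p_j\rho_j(i)/\bar\rho(i)$. By (6),
$$\sum_jp^i_j\xi_j(a)\le G_t(x(a))+\mathrm{KL}(p^i\|\omega).$$
Average this with weights $\bar\rho(i)M(i,a)$, and use the identity
$$\sum_i\bar\rho(i)\mathrm{KL}(p^i\|\omega)=\mathrm{KL}(p\|\omega)+\sum_jp_j\mathrm{KL}(\rho_j\|\nu)-\mathrm{KL}(\bar\rho\|\nu).$$
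Together with (9), this gives
$$\sum_jp_j\rho_jM\xi_j\le\max_aG_t(x(a))+\mathrm{KL}(p\|\omega)+35\kappa^2D.$$
Combining this with (7) and (10) proves the lemma. ∎

**Proof of Theorem 2.** Either condition implies $\kappa<1$, so Theorem 1 applies. Since $\hat\pi_t$ is a Lipschitz function of $q_t$, it suffices to prove that $q_t\to q_*$ geometrically.

*Condition 1.* Put $a_t=\|v_t-v_*\|$ and $d_t=\max_sd(y_t(s),y_*(s))$. Lemma 1 gives
$$a_{t+1}\le\|q_{t+1}-q_*\|\le\gamma a_t+\kappa d_t,\qquad d_{t+1}\le2\gamma a_t+\kappa d_t.$$
The nonnegative matrix $\begin{pmatrix}\gamma&\kappa\\2\gamma&\kappa\end{pmatrix}$ has spectral radius below 1 when $(1-\gamma)(1-\kappa)>2\gamma\kappa$. This inequality is exactly condition 1.

*Condition 2.* We may assume that condition 1 fails. Then
$$\frac1{2H}\le\kappa\le\frac1{20m\sqrt H}.$$
Hence $\sqrt H\ge10m$, so $H\ge400$ and $\kappa m^2\le1/200$. Moreover,
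$$2\Delta\le4\kappa\log m+0.1\le0.104.$$
Thus $D\le\frac{10}9m^2$ and $\kappa D\le1/180$. With $K=\lceil H\rceil$, the error in Lemma 3 satisfies
$$35\kappa^2D+2\kappa(K+1)e^{1-K}\le\frac{0.098}H+\frac{0.002}H=\frac{1-\gamma}{10}.$$

By (3), $\|q_{t+1}\|\le\alpha+\gamma(\|q_t\|+\log m)+\Delta$, so $\|q_t\|\le\alpha R_0$ for all $t$. Therefore
$$\delta(t_0):=\sup_{\tau\ge t_0}\|q_{\tau+1}-q_\tau\|\le2\alpha R_0.$$
We claim that $\delta(t_0+7K)\le0.9\,\delta(t_0)$. Assume that $\delta=\delta(t_0)>0$, since otherwise there is nothing to prove. Use this $\delta$ in $G_t$, and put $g_t=\max_sG_t(v(s))$.

The function $G_t$ is convex, vanishes on the zero sequence, and ignores additive constants. So (1) and Jensen's inequality give $G_t(x(s,a))\le\gamma g_{t-1}$. By Lemma 3,
$$g_t\le\gamma g_{t-1}+(1-\gamma)/10\qquad(t\ge t_0+K+1).$$
Also, $g_{t_0+K}\le\log\sum_j\omega_je^{|j|}\le1.3$. Since $\gamma^{5K}\le e^{-5}$, we get $g_t\le0.11$ for all $t\ge t_0+6K$.

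Keep only the term $j=1$ in $G_t$, and only the term $j=-1$ in $G_{t+1}$. For $t\ge t_0+6K$, this yields
$$\|v_{t+1}-v_t\|\le(0.11+\log\Omega)\delta\le0.88\,\delta.$$
Lemma 1 now gives $\|q_{t+2}-q_{t+1}\|\le(0.88+2\kappa)\delta\le0.9\,\delta$, which proves the claim.

Summing the increments shows that $q_t$ converges, and that its distance from the limit is at most $70K\delta(0)\,0.9^{\lfloor t/(7K)\rfloor}$. By continuity the limit is a fixed point, so it equals $q_*$. Dividing by $\alpha$ gives the stated bound. ∎

**Proof of Theorem 3.** Let $c=2/(1-\kappa)$. Lemma 1 implies $d(Y(x),Y(x'))\le c\|x-x'\|$. Define $a_t,d_t$ as in the preceding proof, and put $E_t=\max\{a_t,d_t/c\}$.

We have $\|x_{t+1}-x_*\|\le\gamma a_t$. At each state, it follows that $d(y_t,Y(x_{t+1}))\le2cE_t$. After $J$ local updates, Lemma 1 bounds both
$$d(y_{t+1},Y(x_{t+1}))\qquad\text{and}\qquad\|q_{t+1}-F(x_{t+1},Y(x_{t+1}))\|$$
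by $2c\kappa^JE_t\le\frac{1-\gamma}2E_t$. Using Lemma 2 for the first inequality below,
$$a_{t+1}\le\gamma a_t+\tfrac{1-\gamma}2E_t,\qquad d_{t+1}\le c\gamma a_t+\tfrac{1-\gamma}2E_t.$$
Thus $E_{t+1}\le\frac{1+\gamma}2E_t$. One more use of Lemma 1 gives $\|q_{t+1}-q_*\|=O(E_t)$. ∎

## C Omitted Proofs in Section 4

### C.1 Multiple Fixed Points

In the agreement game, suppose that all agents have the same log-odds $u$. Put $\zeta(u)=\epsilon2^{1-N}+(1-\epsilon)(1+e^{-u})^{1-N}$. The next log-odds are
$$\phi(u)=\theta\log\frac{1+(e^\beta-1)\zeta(u)}{1+(e^\beta-1)\zeta(-u)}.$$
The function $\phi$ is odd and satisfies $|\phi|\le\alpha$. Its slope at zero is
$$\phi'(0)=\kappa(1-\epsilon)\frac{e^\beta-1}{e^\beta-1+2^{N-1}}.$$
If $\kappa(1-\epsilon)>1$ and $\beta$ is large, this slope exceeds 1. Then $\phi$ has fixed points $0$ and $\pm u_0$ for some $0<u_0\le\alpha$.

Each of these log-odds can be realized by initial tables with entries in $[0,1]$. The policy then stays constant, and the values converge by $\gamma$-contraction. This gives three fixed points and shows that
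$$R^*\ge(N-1)(1-\epsilon).\tag{11}$$

### C.2 From Amplification to a Cycle

Fix $\theta$ with $\kappa\le1/4$, and fix a base table $x^0$. Take $M,B,\pi,\nu$ at $(x^0,Y(x^0))$. Let $C$ be the derivative of $\operatorname{pol}$ at $q^0=F(x^0,Y(x^0))$. Then $\sigma C=\sigma^\circ$, $C\mathbf 1=0$ and $\|BC\|\le2\kappa$.

With $\lambda=e^{2\pi\mathrm i/3}$, define a complex row vector on $\mathcal A$ by
$$h=\nu(\mathrm{Id}-\lambda^{-1}BC)^{-1}M.\tag{12}$$
Its entries sum to 1.

**Lemma 5.** *Suppose that $\gamma\|h\|_1>1$. For every sufficiently large $\alpha$, with $\beta=\alpha/\theta$, there is a game on $\mathcal A$ and an initialization with entries in $[0,H]$ whose policies have period three.*

*Proof.* Consider the equations
$$q_t=F(x_t,\operatorname{pol}q_{t-1}),\qquad t\in\mathbb Z/3\mathbb Z.$$
Since $\|BC\|<1$, the implicit function theorem gives a solution that depends smoothly on the input near the constant input $x^0$. Perturb the input in the direction $\operatorname{Re}(\xi\lambda^t)$, where $\xi\in\mathbb C^{\mathcal A}$. Differentiating gives $\dot q_t=M\dot x_t+BC\dot q_{t-1}$ and $\dot v_t=\nu\dot q_t$. Hence $\dot v_t=\operatorname{Re}(h\xi\,\lambda^t)$.

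Choose $\xi$ with $|\xi(a)|=1$ for all $a$ and $h\xi=\|h\|_1$. Choose $L\ge3$ with $\gamma\|h\|_1\cos(\pi/L)>1$. At each state $s\in\{1,\dots,L\}$, prescribe the input
$$x_t(s,a)=x^0(a)+\eta\operatorname{Re}\big(\xi(a)e^{2\pi\mathrm is/L}\lambda^t\big).$$
Every real sequence of period three is a constant plus the real part of a complex multiple of $\lambda^t$. The response therefore has the exact form
$$v_t(s)=c_s+\eta\operatorname{Re}(\varphi_s\lambda^t),\qquad\text{with}\quad\varphi_s\to\|h\|_1e^{2\pi\mathrm is/L}\text{ as }\eta\to0.$$

The points $\gamma\lambda^{-1}\varphi_s$ approach the vertices of a regular polygon whose inradius exceeds 1. Fix $\eta>0$ so small that their convex hull contains the unit disc and all $\varphi_s\ne0$. We can then choose probability vectors $P(\cdot|s,a)$ with
$$\gamma\lambda^{-1}\sum_{s'}P(s'|s,a)\varphi_{s'}=\xi(a)e^{2\pi\mathrm is/L}.$$
For this kernel, $\bar r=x_t-\gamma Pv_{t-1}$ does not depend on $t$.

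Adding a constant $c$ to all $x_t,q_t,v_t$ preserves the local equations and adds $(1-\gamma)c$ to $\bar r$. Choose $c$ so that $\bar r$ and all $q_t$ are nonnegative. For large $\alpha$, the reward $r=\bar r/\alpha$ lies in $[0,1]$ and the entries of $q_0/\alpha$ lie in $[0,H]$. We have obtained a nonconstant solution of (1) with period three.

Its policies are also nonconstant. Otherwise $v_t$ would follow a fixed $\gamma$-contraction, which has no nonconstant periodic orbit. ∎

### C.3 Amplification in the Two Base Tables

In this subsection, $m$ is the number of actions in the base table, so $m=2$ in the additive game. In the two-group game we assume $m\ge m_0:=60/\sqrt{1-\epsilon}$. We also assume that $\Delta\le1/2$ and that $\kappa$ is below a sufficiently small constant depending only on $\epsilon$. The letter $c$ denotes positive constants depending only on $\epsilon$, and the constants in $O(\cdot)$ are absolute.

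Equations (2) and (3) give two facts.

- Each $\pi^n(b)$ is within a factor $e^{1/2}$ of the corresponding entry of the softmax of $X(n,\cdot)$.
- Row $(n,b)$ of $M$ puts mass at most $e^{-1/(2\theta)}\le8\kappa^2$ on the joint actions with $x^0(a)\le X(n,b)-1$.

For each game, we find sets $\mathcal E\subseteq\mathcal A$ and $T\subseteq I$ such that
$$\|M\mathbf 1_{\mathcal E}-\mathbf 1_T\|\le8\kappa^2,\qquad\nu(T)\le4/m^2,\qquad|(\nu B)^\circ(T)|\ge c\kappa.\tag{13}$$

*Additive game.* Take $\mathcal E=\mathcal A\setminus\{0\}$ and $T=\{(n,1):1\le n\le N\}$. Every row $(n,b)$ of $M$ puts mass at least $1-8\kappa^2$ on $a^{-n}=0$. This gives the first claim in (13), and the second is trivial.

We have $q^0(n,0)\ge-1/2>q^0(n,1)$, so $\pi^n(0)\ge1/2$. Hence $\pi^{-n}(0)\ge1/|\mathcal A^{-n}|$, and $w_n(a)\ge1-\epsilon$ whenever $a^{-n}=0$. By (2),
$$(\nu B)(l,0)\ge\theta(1-\epsilon)/4,\qquad(\nu B)(l,1)\le8\kappa^2\theta.$$
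Also, $\pi^l(1)\ge e^{-1/2}/(1+e)\ge1/7$. Therefore
$$(\nu B)^\circ(T)\le N\theta\big(8\kappa^2-(1-\epsilon)/28\big)\le-c\kappa.$$

*Two-group game.* Note that $k\ge N/6$ and $4k-2\le N-1$. For $n$ in the first group, $l$ in the second group, and $i\ge1$, the first fact gives
$$\pi^n(i)\ge\frac1{7m},\qquad\frac1{2m^2}\le\pi^l(0)\le\frac4{m^2}.$$
Each remaining agent plays a nonzero action with probability at most $1/(2N)$. So they all play 0 with probability at least $1/2$.

Take $\mathcal E=\{[0,0]\}$ and $T=\{(l,0):l\text{ in the second group}\}$. The action $[0,0]$ is best by a margin of at least 1 in the rows belonging to $T$. In every other row containing it, it is worse than the best by at least 1. This proves the first claim in (13), and the bound on $\pi^l(0)$ proves the second.

For $n$ in the first group and $i\ge1$, row $(n,i)$ of $M$ puts mass at least $1/2$ on $[i,0]$. Since $m\ge14$,
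$$\pi^{-n}([i,0])\ge\tfrac12(7m)^{1-k}(2m^2)^{-k}\ge\tfrac14m^{2-4k}\ge\frac1{4|\mathcal A^{-n}|}.$$
Hence $w_n([i,0])\ge(1-\epsilon)/4$. For $l$ in the second group, it follows that
$$(\nu B)(l,0)\ge\frac kN\cdot\frac{m-1}{7m}\cdot\frac{\theta(1-\epsilon)}8\ge\frac{\theta(1-\epsilon)}{384}.$$
On the other hand, $(\nu B)[l]\,\pi^l(0)\le4\theta/m^2\le\theta(1-\epsilon)/900$. Summing over the $k$ choices of $l$ gives $(\nu B)^\circ(T)\ge c\kappa$.

*The amplification bound.* Let $z=h\mathbf 1_{\mathcal E}$. Expanding (12) as a geometric series and using (13),
$$z=\nu(T)+\lambda^{-1}(\nu B)^\circ(T)+O(\kappa^2).$$
Thus $|\operatorname{Im}z|\ge c\kappa$ and $|z|=O(m^{-2}+\kappa)$. Since the entries of $h$ sum to 1,
$$\|h\|_1\ge|z|+|1-z|\ge1+|z|-\operatorname{Re}z\ge1+\frac{(\operatorname{Im}z)^2}{2|z|}\ge1+\frac{c\kappa^2}{m^{-2}+\kappa}.\tag{14}$$

### C.4 Proof of Theorem 4

The upper bounds follow from Theorem 2.

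For the lower bounds, first take $H\ge4$ and put $m'=\min\{m,\lfloor\sqrt H\rfloor\}$. If $N\ge3$ and $m'\ge m_0$, use the two-group game with $m'$ actions. Otherwise use the additive game and reset $m'=2$. In both cases $m'\le\sqrt H$. When $N\ge3$, we also have $m'\ge c\min\{m,\sqrt H\}$.

Set
$$\kappa=\frac{\Lambda}{m'\sqrt H},$$
where $\Lambda$ depends only on $\epsilon$ and satisfies $c\Lambda^2/(1+\Lambda)>2$ for the constant $c$ in (14). Then
$$\Delta\le2\kappa\log m'+\kappa\log(1/\epsilon)\le\frac{\Lambda(2+\log(1/\epsilon))}{\sqrt H}.$$
The assumptions of Section C.3 therefore hold once $H\ge H_0(\epsilon)$. Since $\kappa\le\Lambda/m'^2$, inequality (14) gives
$$\gamma\|h\|_1\ge\gamma\Big(1+\frac{c\Lambda^2}{(1+\Lambda)H}\Big)>\Big(1-\frac1H\Big)\Big(1+\frac2H\Big)\ge1.$$

Lemma 5 now gives a policy cycle of period three at the ratio
$$\frac\beta\alpha=\frac{(N-1)m'\sqrt H}{\Lambda}.$$
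The game has a unique fixed point by Theorem 1, since $\kappa<1$. This proves both lower bounds for $H\ge H_0(\epsilon)$. For $H<H_0(\epsilon)$, they follow from (11) after decreasing the constant. ∎
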